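# ℓ₁-Regularized Non-convex Federated Learning with Bounded Gradients Takes Θ(1/√ζ) Rounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known federated methods reach a ζ-stationary point of a non-convex, ℓ₁-regularized problem in $O(1/\zeta)$ communication rounds. This paper studies how far that order can be lowered. Let the local losses be $L$-smooth with gradients bounded by $G$. Let $\gamma$ be the regularization weight, $s=G^2/\gamma^2$ and $\sqrt\zeta\le c\gamma$, and let the initial point be $s$-sparse with optimality gap $\Delta$.

With full participation and exact local losses, $O(1+L\Delta/(\gamma\sqrt\zeta))$ rounds suffice in dimension $d$, using uploads of $(G^2/\zeta)^{O(s)}+O(s\log d)$ bits. For $1\le j\le cs$, uploads longer by a factor $d^{j-1}$ divide the leading term by $\sqrt j$.

Conversely, with $N\ge2$ clients and $d\ge\max\{N,(G^2/\zeta)^3\}$, every randomized protocol with $d^j$-bit uploads needs
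$$c\min\{L\Delta/(\gamma\sqrt j),\ \sqrt{L\Delta},\ G\}/\sqrt\zeta-1$$
rounds, even with unlimited local computation and downlink. If also $d\ge(G^2/\zeta)^{Cs}$, the optimal exponent of $1/\zeta$ is therefore $1/2$. When in addition $L\Delta\le j\gamma^2$, the bounds agree up to absolute constants.

## I. Introduction

In federated learning (FL), clients train a common model through a parameter server (PS), and both the number of rounds and the length of the messages are costly. Li, Huang, Wang, Chi and Quek [1] treat non-convex losses with a non-smooth regularizer. Assuming smoothness and bounded gradients, they obtain $O(1/\zeta)$ rounds, which they describe as the lowest order known. They also observe that the ℓ₁ regularizer combines well with top-$k$ sparsification, which shortens the messages.

We show that the same combination, an ℓ₁ regularizer and bounded gradients, can also reduce the number of rounds. Only $O(s)$ partial derivatives can be comparable to $\gamma$ at any point. Any other coordinate that is zero has no reason to move until the model has travelled a distance of order $\gamma/L$. Within that distance the problem has dimension $O(s)$, so a client can describe its loss there in one message. An exchange then advances the model by about $\gamma/L$, whereas a gradient step may advance it by only $\sqrt\zeta/L$.

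The remaining cost is that of discovering which coordinates enter the model next. Our main result shows that this cost is unavoidable, whatever the clients compute or send.

### A. Related Work

Zhang et al. [2] prove an $\Omega(1/\zeta)$ round bound for smooth, unregularized FL and linear-span algorithms. The lower bounds under compression in [4], [5] build on the chain function of Carmon et al. [3] and concern zero-respecting algorithms. For oracle calls, the exponent of gradient descent is optimal already in dimension six [6]. None of these results settles the number of rounds for ℓ₁-regularized problems with arbitrary messages.

Sparsity is known to reduce communication in convex problems [7]–[9]. Our algorithm combines two established ideas: screening with working sets [10]–[12], and grid search for stationary points in low dimension [13]. We know of no earlier $O(1/\sqrt\zeta)$ round bound for the present class.

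Our lower bound uses a planted form of pointer chasing [14], [15]. Hiding pointers in set intersections appears in [16]. Embedding a hidden path in a two-party local search problem is the approach of [17], [18], and our auxiliary variables resemble the imitation gadgets of [18]. The function that we use to detect the edges of a path is modelled on the Motzkin–Straus form [19]. The additional difficulty here is that the path must cross many sparse supports with an arbitrarily small slope. It must create no saddle points on the way, and the smoothness constant must not depend on its length.

### B. Contributions

- We give a deterministic method with $O(1/\sqrt\zeta)$ rounds under full participation (Theorem 1). Its uploads are logarithmic in $d$ but exponential in $s$.
- We prove an $\Omega(1/\sqrt\zeta)$ bound for all randomized protocols with $d^j$-bit uploads, when $j\le cs$ and $d$ is large (Theorem 2).
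- For large $d$ and $L\Delta\le j\gamma^2$, these results give the tradeoff $\Theta(1+L\Delta/(\gamma\sqrt{j\zeta}))$ between rounds and message length (Corollary 1).

**Synopsis:** Section II defines the model, Section III presents the method, Section IV states the bounds, and Section V concludes. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $a_\pm=\max\{\pm a,0\}$. The symbols $c$ and $C$ denote small and large positive absolute constants.

## II. Preliminaries

### A. Federated Learning

Client $i\in\{1,\dots,N\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is
$$F(x)=f(x)+\gamma\|x\|_1,\qquad f=\frac1N\sum_{i=1}^N f_i .$$

**Definition 1.** The *residual* of $x$ is $\operatorname{dist}(0,\nabla f(x)+\gamma\,\partial\|x\|_1)$. The point $x$ is *ζ-stationary* if its squared residual is at most $\zeta$.

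This is the measure of [1] when all local models equal $x$, the dual variables equal $\nabla f_i(x)$, and the least-norm subgradient is used.

### B. Communication Protocols

**Definition 2.** In each round of a *$B$-bit protocol*, the PS sends arbitrary messages to the clients, and each client returns $B$ bits. Each client knows its entire loss and has unlimited memory and computing power. Shared randomness is allowed. After the last round, the PS outputs a point.

Local SGD, exact local minimization, client sampling, sparsification and privacy noise all fit this definition, provided that the uploads have $B$ bits.

## III. Proposed Screen-and-Search Method

The method has a radius $r$, a grid spacing $\eta$, a penalty $\mu$, a precision $\nu$, and two sparsity limits $k$ and $J$.

**Algorithm 1.** Start from $x=x^0$ and repeat the following steps.

1. *Screening round.* The PS broadcasts $x$. Each client rounds the entries of $\nabla f_i(x)$ toward zero to multiples of $\gamma/8$ and uploads the nonzero ones. The PS averages these vectors to obtain $\bar g$ and sets $W=\{l:|\bar g_l|\ge3\gamma/8\}$.
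2. *Search round.* The PS broadcasts $W$. Each client uploads $f_i(x')-f_i(x)$, rounded to the nearest multiple of $\nu$, for every $x'$ in
$$\mathcal X=\{x'\in\eta\mathbb Z^d:\ \|x'-x\|\le r,\ \|x'\|_0\le k,\ |\operatorname{supp}x'\setminus(W\cup\operatorname{supp}x)|\le J\}.$$
3. *Update.* Using the reported values, the PS finds a minimizer $x^+$ of $F(x')+\frac\mu2\|x'-x\|^2$ over $\mathcal X$. If $\|x^+-x\|\le r-\eta$, it outputs $x^+$. Otherwise it sets $x=x^+$.

With the parameters of Theorem 1, the method has two properties.

- **(P1)** If $x^+$ is near the boundary of the ball, then $F$ decreases by $\Omega(r\sqrt\zeta)$.
- **(P2)** Otherwise $x^+$ is ζ-stationary in all $d$ coordinates, although only sparse points were searched.

## IV. Round Complexity Analysis

### A. Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded gradient).** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$. We take $s=G^2/\gamma^2\ge1$, since otherwise the origin is stationary.

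**Assumption 3 (Initialization).** A public point $x^0$ satisfies $\|x^0\|_0\le s$ and $F(x^0)-\inf F\le\Delta$.

Let $R^\star(B)$ be the least number of rounds in which a $B$-bit protocol finds a ζ-stationary point with probability at least $2/3$ on every such instance.

### B. Upper Bound

**Theorem 1.** Suppose that Assumptions 1–3 hold, $\sqrt\zeta\le\gamma$ and $r\ge\sqrt\zeta/L$. Set
$$\eta=\frac{\sqrt\zeta}{8L\sqrt s},\quad \mu=\frac{\sqrt\zeta}{2r},\quad \nu=L\eta^2,\quad k=\lfloor4s\rfloor,\quad J=\min\{\lfloor(8Lr/\gamma)^2\rfloor,k\}.$$
Then Algorithm 1 outputs a ζ-stationary point within $2+14\Delta/(r\sqrt\zeta)$ rounds. Each upload has at most $d^J(2GLr/\zeta)^{Cs}+Cs\log d$ bits.

*Proof:* See Appendix A. ∎

### C. Lower Bound

**Theorem 2.** Let $N\ge2$, $\sqrt\zeta\le c\gamma$ and $d\ge\max\{N,(G^2/\zeta)^3\}$. For every integer $j$ with $1\le j\le cs$,
$$R^\star(d^j)\ \ge\ \frac{c}{\sqrt\zeta}\min\Big\{\frac{L\Delta}{\gamma\sqrt j},\ \sqrt{L\Delta},\ G\Big\}-1 .$$

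*Proof:* See Appendix B. ∎

**Corollary 1.** In the setting of Theorem 2, suppose also that $d\ge(G^2/\zeta)^{Cs}$. Then
$$R^\star(d^j)\le2+\frac{126\,L\Delta}{\gamma\sqrt{j\zeta}} .$$
Hence $R^\star(d^j)=\Theta(1/\sqrt\zeta)$ as $\zeta\to0$ with $L,\Delta,G,\gamma,j$ fixed and $d$ satisfying these conditions. If $L\Delta\le j\gamma^2$, then, with absolute constants,
$$1+R^\star(d^j)=\Theta\Big(1+\frac{L\Delta}{\gamma\sqrt{j\zeta}}\Big).$$

*Proof:* Take $r=\gamma\sqrt j/(9L)$ in Theorem 1. Then $J\le j-1$ and $2GLr\le G^2$, so the uploads fit in $d^j$ bits. If $L\Delta\le j\gamma^2$, the first term attains the minimum in Theorem 2. ∎

**Remark 1 (Sparsified uploads).** For $j=1$ we have $J=0$, and the uploads have only $(G^2/\zeta)^{Cs}+Cs\log d$ bits. Thus $1/\sqrt\zeta$ is the optimal order at every fixed uplink compression ratio, once $s$ exceeds an absolute constant and $d$ is large enough.

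**Remark 2 (Range of $j$).** With $r=\max\{\sqrt\zeta/L,\,8\Delta/\sqrt\zeta\}$, Algorithm 1 stops after two rounds. Its uploads have at most $d^{4s}$ bits times a factor independent of $d$. The condition $j\le cs$ in Theorem 2 is therefore necessary up to the constant.

## V. Conclusions

For ℓ₁-regularized FL with bounded gradients in high dimension, the order $1/\zeta$ can be lowered to $1/\sqrt\zeta$. No protocol with uploads of at most $d^j$ bits, $1\le j\le cs$, can lower it further.

The lower bound also applies to private protocols. The upper bound has no privacy guarantee, and its communication and local computation are exponential in $s$, so it is a complexity result rather than a practical method. We have not determined the shortest uploads that attain this order, or the exact dependence on $\Delta$ when $L\Delta\gg j\gamma^2$.

## Appendix A: Proof of Theorem 1

Fix an iteration and let $p(x')=f(x')+\frac\mu2\|x'-x\|^2$. This function is $2L$-smooth, and $\nabla p(x)=\nabla f(x)$. Since $\|\bar g\|\le G$ and $\|\bar g-\nabla f(x)\|_\infty\le\gamma/8$,
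$$|W|\le8s,\qquad |\partial_lp(x)|\le\gamma/2\quad\text{for }l\notin W.\tag{1}$$
The point $x^+$ minimizes $p+\gamma\|\cdot\|_1$ over $\mathcal X$ up to an error $\nu\le\zeta/(64L)$.

*Proof of (P1).* Round each entry of $x$ at random to an adjacent grid value, without bias. The result $X$ lies in $\mathcal X$. It satisfies $\mathbb E\|X\|_1=\|x\|_1$ and $\mathbb E\|X-x\|^2\le k\eta^2/4\le\zeta/(64L^2)$. Hence
$$F(x^+)+\frac\mu2\|x^+-x\|^2\le F(x)+\frac{\zeta}{32L}\le F(x)+\frac{r\sqrt\zeta}{32}.$$
If the method continues, then $\|x^+-x\|\ge7r/8$, so $F$ decreases by at least $(49/256-1/32)r\sqrt\zeta\ge r\sqrt\zeta/7$. There are thus at most $1+7\Delta/(r\sqrt\zeta)$ iterations, each of two rounds.

*Proof of (P2).* Suppose that the method stops. If both grid neighbours of $x^+$ in coordinate $l$ lie in $\mathcal X$, then smoothness and near-optimality give
$$\pm\partial_lp(x^+)+\gamma\,\frac{|x^+_l\pm\eta|-|x^+_l|}{\eta}\ge-2L\eta .$$
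Since $x_l^+\in\eta\mathbb Z$, this means that
$$\operatorname{dist}\big(-\partial_lp(x^+),\ \gamma\,\partial|x_l^+|\big)\le2L\eta\le\gamma/4.\tag{2}$$
This applies to every $l\in\operatorname{supp}x^+$. The support is therefore contained in $Z=\{l:|\partial_lp(x^+)|\ge3\gamma/4\}$.

From $\|\nabla p(x^+)\|\le3G/2$ we get $|Z|\le k$. From (1) and $\|\nabla p(x^+)-\nabla p(x)\|\le2Lr$ we get $|Z\setminus W|\le J$. Every grid point of the ball that is supported on $Z$ thus lies in $\mathcal X$, so (2) holds for all $l\in Z$.

Coordinates outside $Z$ contribute nothing to the residual of $p+\gamma\|\cdot\|_1$. The residual for $F$ is therefore at most $2L\eta\sqrt k+\mu r\le\sqrt\zeta$.

*Message length.* A screening upload has at most $64s$ nonzero entries, each taking $O(\sqrt s)$ possible values. A search upload has $|\mathcal X|\le d^J(2r/\eta+1)^{16s}$ entries, each taking at most $2Gr/\nu+2$ values. The quantities $s$, $r/\eta$ and $Gr/\nu$ are bounded by fixed powers of $2GLr/\zeta\ge2$. This gives the stated length. ∎

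## Appendix B: Proof of Theorem 2

We construct a landscape whose approximately stationary points all reveal the end of a path. We then divide it between two parties and hide the path among decoys. The three lemmas needed are proved in Appendix C. Until the final rescaling, the regularizer is $h(x)=\|x\|_1/\sqrt m$.

### A. The Landscape

Let $m$ be a multiple of 100 and let $q\ge m$ be prime. Take $T\ge6$ blocks of coordinates, each consisting of $m$ groups of $q$ coordinates. Write $x_{[t]}$ for $x$ with all blocks except the $t$-th set to zero.

A polynomial of degree at most $m/100$ over $\mathbb F_q$ selects one coordinate in each group of a block, by evaluation at $m$ fixed points. The unit vector with entries $1/\sqrt m$ on the selected coordinates is a *word*. Each block has at least $q^{m/100}$ words, and distinct words have inner product in $[0,1/100]$. Consequently,
$$\text{each }x\ne0\text{ has }\langle x,V\rangle\ge\|x\|/4\text{ for at most 19 words }V.\tag{3}$$
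Indeed, the sum of $n$ such words has norm between $n/4$ and $(n+n^2/100)^{1/2}$.

Fix a word $V_t$ in each block $t$, and set $V_0=V_{T+1}=0$. Put
$$z_t=\langle x,V_t\rangle,\qquad e_t=x-\sum_{|i-t|\le1}z_iV_i .$$
Where $z_t>0$, let $u_t=z_{t-1}/z_t$, $v_t=z_{t+1}/z_t$ and $E_t=\|e_t\|^2/z_t^2$.

Choose smooth functions $\sigma,\sigma_0$ with values in $[0,1]$ as follows.

- The function $\sigma$ equals 1 on $[-1/20,2/3]$, vanishes outside $(-1/10,3/2)$, and satisfies $\sigma(v)+\sigma(1/v)=1$ for $v>0$.
- The function $\sigma_0$ equals 1 up to $10^{-5}$ and vanishes from $10^{-4}$ on.

Define
$$\pi_t=\sigma(u_t)\sigma(v_t)\sigma_0(E_t),\qquad \rho_t=z_t(1+u_t+v_t-u_tv_t-E_t),\qquad M_t=\sum_{|i-t|\le1}(i-1)z_i,$$
with $\pi_t=0$ where $z_t\le0$. Let $\rho=\sum_t\pi_t\rho_t$ and $M=\sum_t\pi_tM_t$.

Where $\pi_t>0$, we have
$$z_t\ge0.4\|x\|,\qquad \|e_t\|\le\|x\|/100,\qquad \tfrac34z_t\le\rho_t\le3z_t .\tag{4}$$
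Since $h(x)\ge\sum_i|z_i|$, we also have there
$$h-\rho_t\ge z_t\big[\tfrac12(u_t)_-+\tfrac12(v_t)_-+(u_t)_+(v_t)_++E_t\big].\tag{5}$$
By (4), at most two of the $\pi_t$ are nonzero at a point, and they are consecutive. The identity for $\sigma$ then gives $\sum_t\pi_t\le1$. Thus
$$0\le\rho\le h,\qquad |M|\le6T\rho .\tag{6}$$
Both $\rho$ and $M$ are smooth away from the origin and positively homogeneous of degree one. On the cones spanned by consecutive words, $\rho$ equals $h$ and $M/\rho$ measures progress along the path.

Let $\kappa$ be a small absolute constant and $\bar\rho=40/\kappa$. Fix smooth functions $\varphi,\psi,U$ with the following properties.

- $\varphi=0$ on $(-\infty,1]$ and $0\le\varphi'\le1+\kappa$. Moreover, $\varphi'\le1/2$ up to 3, $\varphi'=1/2$ on $[2,3]$, $\varphi'=1+\kappa$ on $[4,\bar\rho+1]$, and $\varphi'=0$ from $\bar\rho+2$ on.
- $\psi$ is supported in $[2,3\bar\rho]$, equals $-1$ on $[3,4]$, and equals $1$ on $[5,\bar\rho+2]$. Also $|\psi|\le1$, and $|t\psi'(t)|$ is bounded independently of $\kappa$.
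- $U\ge0$ is supported in $[-1,\bar\rho]$ and equals $1+2t$ on $[0,5]$. It is nondecreasing up to 5, and $U'\ge-\kappa/2$ everywhere.

For an accuracy $\epsilon>0$, set $\delta=6\epsilon$, $w=x-z_1V_1$ and $\chi=(1-10^8\|w\|^2)_+^3$. The landscape is
$$F_V(x)=h(x)-\varphi(\rho)-\delta\psi(\rho)M-U(z_1)\chi .$$
The term $\varphi(\rho)$ creates a valley along the path, separated from the origin by a ridge. The term in $M$ tilts the valley forward and the ridge backward. The last term opens the ridge along $V_1$.

Let $\rho^\star$ minimize $t-\varphi(t)$ over $t\ge0$.

**Lemma 1.** Suppose that $\epsilon\sqrt m\le\kappa^2$ and $\delta T\le\kappa^2$. Then every $x$ with residual at most $\epsilon$ for $F_V$ is nonzero and satisfies $z_T\ge0.4\|x\|$. Moreover, $F_V(\rho^\star V_1)-\inf F_V\le C\epsilon T$.

### B. Hiding the Path

Let $T=3P+3$. The word $V_1$ is fixed and public, and $V_2,\dots,V_T$ are independent and uniform. Put $Y_p=(V_{3p-2},V_{3p-1},V_{3p})$ for $p\le P+1$, and let $Y_{P+2}$ be empty.

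List 1 has the single entry $(Y_1,Y_2)$. For $2\le p\le P+1$, list $p$ has $n$ entries. The entry at an independent uniform position $I_p$ is $(Y_p,Y_{p+1})$. The other entries are *decoys*, drawn independently and uniformly from the same range.

Party A holds the odd lists and party B holds the even lists. Neither is told the positions $I_p$. The lists are *generic* if their only repeated words are the planted ones.

**Lemma 2.** Assume the conditions of Lemma 1, and add two coordinates $y=(y_A,y_B)$, to which $h$ also applies. There are functions $f^A,f^B$ of $(x,y)$, each determined by its owner's lists, and an absolute constant $C_0\ge1$, such that the following hold for generic lists.

1. The gradients and Hessians of $f^A$ and $f^B$ have norm at most $C_0$.
2. If $(x,y)$ has residual at most $\epsilon/C_0$ for $\tilde F=f^A+f^B+h$, then $x$ has residual at most $\epsilon$ for $F_V$.
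3. $\tilde F(\rho^\star V_1,0)-\inf\tilde F\le C_0\epsilon T$.

**Lemma 3.** Suppose that A and B deterministically exchange simultaneous $b$-bit messages for $R<P$ rounds. Then the joint law of the transcript and $Y_{P+1}$ is within total variation distance $2P\sqrt{(Rb+P)/n}$ of a law under which $Y_{P+1}$ is uniform and independent of the transcript.

### C. Completing the Proof

Set
$$m=2800j,\qquad n=d^{j+5},\qquad \epsilon=\frac{C_0\sqrt\zeta}{\gamma\sqrt m},\qquad P=\Big\lfloor c'\,\frac{\min\{L\Delta,j\gamma^2\}}{\gamma\sqrt{j\zeta}}\Big\rfloor ,$$
where $c'$ is a small absolute constant. We first show that $R^\star(d^j)\ge P$, and may assume $P\ge1$.

*The instance.* For small $c$ and $c'$, the conditions of Lemma 1 hold, and $3Tm\le(G^2/\zeta)^{3/2}\le\sqrt d$. Choose a prime $q\in[\sqrt d,2\sqrt d]$. The construction uses $Tmq+2\le d$ coordinates, and the losses ignore the rest. Each block has at least $d^{14j}$ words. The lists are therefore generic except with probability at most $2Tn^2/d^{14j}\le2/d$.

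Let $\ell=3C_0\gamma\sqrt m/L$. Divide the clients into groups A and B of sizes $N_A=\lceil N/2\rceil$ and $N_B=\lfloor N/2\rfloor$. Each client in group $X$ receives the loss
$$\frac N{N_X}\,\gamma\sqrt m\,\ell\, f^X(\cdot/\ell).$$
The regularized objective is then $\gamma\sqrt m\,\ell\,\tilde F(\cdot/\ell)$.

For generic lists, these losses are $L$-smooth and their gradients have norm at most $3C_0\gamma\sqrt m\le G$. The public point $x^0=\ell(\rho^\star V_1,0)$ has at most $m\le s$ nonzero entries. Its gap is $O(\gamma\sqrt{m\zeta}\,T/L)$, which is at most $\Delta$ for small $c'$. Assumptions 1–3 therefore hold. By Lemmas 1 and 2, the $x$-part of any ζ-stationary point is nonzero and satisfies $\langle x,V_T\rangle\ge0.4\|x\|$.

*The reduction.* Suppose that a protocol with $R<P$ rounds exists. Fix its randomness so that its output has the last property with probability at least $2/3-2/d$ over the lists. Messages that the protocol leaves undefined on non-generic inputs are set arbitrarily.

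Each party simulates its own clients, and both simulate the PS from the uploads. This gives a two-party protocol with $b\le d^{j+1}$ whose transcript determines the output. By Lemma 3 and (3), the output has the required property with probability at most $2/d+19/d^{14j}$. This is a contradiction, so $R^\star(d^j)\ge P$.

*The stated form.* Longer uploads cannot increase $R^\star$. We may therefore replace $j$ in this bound by $\max\{j,\lfloor\min\{L\Delta/\gamma^2,cs\}\rfloor\}$. After decreasing $c$, this gives the minimum in Theorem 2. ∎

## Appendix C: Proofs of the Key Lemmas

### A. Proof of Lemma 1

In this proof, the constants in $O(\cdot)$ do not depend on $\kappa$. Let $g=\nabla(h-F_V)(x)$ and $g_i=\langle g,V_i\rangle$. There is $\xi\in\partial h(x)$ with $\|g-\xi\|\le\epsilon$. We have $|\langle\xi,V_i\rangle|\le1$ and $\langle\xi,x_{[i]}\rangle=h(x_{[i]})\ge|z_i|$. Hence
$$g_i\le1+\epsilon,\tag{7}$$
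$$\langle g,x'\rangle\ge h(x')-\epsilon\|x'\|\ge(1-\kappa)h(x')\quad\text{for }x'=x\text{ or }x'=x_{[i]},\tag{8}$$
$$\langle g,e\rangle\ge\sum_{i\notin I}|z_i|-\epsilon\|e\|\quad\text{for }e=x-\sum_{i\in I}z_iV_i\text{ and any index set }I.\tag{9}$$

Differentiation gives
$$g=a\nabla\rho+\delta\psi\nabla M+U'\chi V_1-\lambda w,$$
where $a=\varphi'(\rho)+\delta\psi'(\rho)M$ and $\lambda=6\cdot10^8U\chi^{2/3}\ge0$. The first two terms vanish where $\rho<1$. By (6), $a=\varphi'(\rho)+O(\kappa^2)$. Also $a\ge0$ when $\rho\le\bar\rho+2$, because in that range $\psi'\ne0$ only where $\varphi'\ge1/2$.

**Step 1: the opening contains no approximately stationary point.** Suppose that $U(z_1)\chi>0$, so that $\|w\|<10^{-4}$. Put $e=w-z_2V_2$.

If $z_1\ge1/4$, then near $x$ we have $\rho=z_1+z_2-\|e\|^2/z_1$ and $M=z_2$. Therefore
$$g_1=a(1+E_1)+U'\chi,\qquad \langle g,w\rangle=(a+\delta\psi)z_2-\frac{2a\|e\|^2}{z_1}-\lambda\|w\|^2 .$$
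If $z_1<1/4$, then $\rho<1$ by (4), so $a=\psi=0$. The same formulas hold with those terms deleted.

If $\rho\ge4$, then $g_1\ge1+\kappa/2-O(\kappa^2)$, contrary to (7). So $\rho<4$, $z_1<5$ and $U'\ge0$, and (7) gives $a\le1+\epsilon$. Either $\psi=-1$ or $a\le0.6$. In both cases $|a+\delta\psi|\le1-3\epsilon$. Now (9) with $I=\{1\}$ yields
$$3\epsilon|z_2|+\tfrac25a\|e\|^2+\lambda\|w\|^2\le\epsilon\|w\|.\tag{10}$$

If $z_1<0$, then $\langle g,x\rangle\le0$, contrary to (8). Hence $z_1\in[0,5]$, so $U'=2$ and $\lambda\ge\chi$. Since $\langle g,x\rangle\le(2a+2\chi+\delta)h(x)$, (8) gives $a+\chi\ge1/3$. This also holds at $x=0$, where $\chi=1$.

If $|z_2|\ge\|e\|$, then (10) forces $w=0$. Otherwise $\|w\|^2\le2\|e\|^2$, and (10) gives $\|w\|\le15\epsilon$. In both cases $\chi\ge0.9$, so $g_1\ge1.8$, contrary to (7).

Thus $U(z_1)\chi=0$. In particular $x\ne0$, and the gradient of this nonnegative term vanishes at $x$.

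**Step 2: the point is close to the path.** By homogeneity and (8),
$$a\rho+\delta\psi M\ge(1-\kappa)h .$$
Together with (6), this gives $a=1+O(\kappa)$ and $h-\rho=O(\kappa)h$. Hence $3<\rho<\bar\rho+2$, and $x$ lies in one of three zones:

- the *backward zone* $\rho\le4$, where $\psi=-1$;
- the *middle zone* $4<\rho<5$, where $a=1+\kappa+O(\kappa^2)$;
- the *forward zone* $\rho\ge5$, where $\psi=1$.

Write $h-\rho=(1-\sum_t\pi_t)h+\sum_t\pi_t(h-\rho_t)$. All terms are nonnegative. Some $t$ therefore has $\pi_t\ge1/3$ and $h-\rho_t=O(\kappa)h$, so $h=O(z_t)$ by (4). Dropping the subscript $t$, we obtain from (5)
$$u_-,\quad v_-,\quad u_+v_+,\quad E\ =\ O(\kappa).$$

**Step 3: points near a single word.** Suppose that $u,v<2/3$. Then $\rho=\rho_t$ and $M=M_t$ near $x$. Applying (9) to $e_t$ gives $2a\|e_t\|^2/z_t\le\epsilon\|e_t\|$, so $\|e_t\|\le\epsilon z_t$. For those indices that lie in $\{1,\dots,T\}$,
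$$g_{t-1}=a(1-v)+\delta\psi\,(t-2),\quad g_t=a(1+uv+E)+\delta\psi\,(t-1),\quad g_{t+1}=a(1-u)+\delta\psi\, t,$$
where $\psi$ stands for $\psi(\rho)$. These numbers are positive.

Call $i\in\{t-1,t,t+1\}$ *active* if $|z_i|>\epsilon z_t$. For an active index, $\|x_{[i]}\|\le2|z_i|$ and $\langle g,x_{[i]}\rangle\le g_iz_i$. So (7) and (8) give
$$z_i>0,\qquad 1-2\epsilon\le g_i\le1+\epsilon .\tag{11}$$
In particular $u,v\ge-\epsilon$. The index $t$ is active.

In the middle zone, $g_t\ge1+\kappa-O(\kappa^2)$, contrary to (7).

In the forward zone, if $t>1$, then
$$g_t-g_{t-1}=a\big(v(1+u)+E\big)+\delta\ge4\epsilon .$$
By (11), the index $t-1$ is not active. Thus $u\le\epsilon$, which also holds when $t=1$. If $t<T$, it follows that
$$g_{t+1}-g_t=\delta-a\big(u(1+v)+E\big)\ge4\epsilon,$$
contrary to (7) and (11). Hence $t=T$.

In the backward zone, the same argument with the order reversed gives $|v|\le\epsilon$ and $t=1$. Then $0<z_1\le5$ and $\|w\|\le10\epsilon$, contrary to Step 1.

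**Step 4: points between two words.** Suppose that $\max\{u,v\}\ge2/3$. Replacing $t$ by $t-1$ if necessary, we have $v\in[2/3,3/2]$, and $e=x-z_tV_t-z_{t+1}V_{t+1}$ has norm $O(\sqrt\kappa)z_t$. Near $x$, the weights are therefore $\pi_t=\sigma(v)$ and $\pi_{t+1}=1-\sigma(v)$.

Scaling block $t-1$ does not change these weights. Since $|1-v|\le1/2$,
$$\langle g,x_{[t-1]}\rangle\le(a/2+\kappa^2)|z_{t-1}| .$$
By (8), $x_{[t-1]}=0$. Likewise $x_{[t+2]}=0$. Blocks outside $\{1,\dots,T\}$ are simply absent.

On the subspace where these two blocks vanish, near $x$,
$$\rho=z_t+z_{t+1}-\Big(\frac{\sigma(v)}{z_t}+\frac{1-\sigma(v)}{z_{t+1}}\Big)\|e\|^2,\qquad M=(t-1)z_t+tz_{t+1}.$$
The directions $e,V_t,V_{t+1},x_{[t]},x_{[t+1]}$ all lie in this subspace. As in Step 3, (9) gives $\|e\|\le\epsilon z_t$, and (11) holds for $i=t,t+1$. For these two indices,
$$g_i=a+\delta\psi\,(i-1)+O(\epsilon^2).$$
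In the middle zone this contradicts (7). In the other zones $|g_{t+1}-g_t|>3\epsilon$, which contradicts (11).

Only the case $t=T$ of Step 3 remains, and (4) then gives $z_T\ge0.4\|x\|$.

**Step 5: the gap.** The function $F_V-h$ is bounded, so $F_V$ has a minimizer. By Steps 1 and 2, the minimizer has $U\chi=0$ and $\rho<\bar\rho+2$. By (6),
$$\inf F_V\ge\rho^\star-\varphi(\rho^\star)-6\delta T(\bar\rho+2).$$
Finally, $F_V(\rho^\star V_1)\le\rho^\star-\varphi(\rho^\star)$. ∎

### B. Proof of Lemma 2

*Local terms.* Let $\Gamma(\rho,M)=\varphi(\rho)+\delta\psi(\rho)M$. Put $\theta_t=(\pi_t\rho_t,\pi_tM_t)$ and $\theta_{T+1}=0$, and define
$$\Gamma_t=\Gamma(\theta_t+\theta_{t+1})-\Gamma(\theta_{t+1}).$$
At most two consecutive $\theta_t$ are nonzero at any point, so $\sum_t\Gamma_t=\Gamma(\rho,M)$.

The function $\Gamma_t$ depends only on the words $V_{t-1},\dots,V_{t+2}$. On its closed support, (4) holds and $\|x\|\ge1/3$. Its value, gradient and Hessian are bounded by absolute constants, for the following reason. The functions $\pi_t\rho_t$ and $\pi_tM_t/T$ are homogeneous of degree one, with gradients $O(1)$ and Hessians $O(1/\|x\|)$. Moreover, $\delta T\le1$, (6) also holds for the partial sums, and $\varphi'$ and $\psi$ have compact support.

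For $p\le P$, assign the indices $3p-1,3p,3p+1$ to list $p$. Also assign the index 1 to list 1, and the indices $T-1,T$ to list $P$. Every entry of a list, planted or decoy, contains enough words to define its own version of $\Gamma_t$ for each assigned $t$.

Let $S_0$ be the sum of the terms from list 1. For a party $X$, let $S_X$ be the sum of the terms from all entries of its other lists.

*Verification.* Let $\omega$ be a smooth nondecreasing function that equals 0 up to $1/3$ and 1 from $2/3$ on. Define
$$\beta_X(x)=\omega(3\|x\|)\ \omega\Big(\sum_{V}\omega\big(5\langle x,V\rangle/\|x\|-1\big)\Big),$$
where $V$ ranges over the words other than $V_1$ in the lists of the party *opposite* to $X$. Set $\beta_X(0)=0$. By (3), the functions $S_X$ and $\beta_X$ have values, gradients and Hessians bounded by absolute constants.

Near the support of a planted term of $S_X$, we have $\beta_X=1$, because the opposite party also holds the word $V_t$. Near the support of a decoy term, we have $\beta_X=0$. Indeed, by (4) and genericity, every word of the opposite party has $|\langle x,V\rangle|\le\|x\|/50$ on that support. Therefore
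$$S_0+\beta_AS_A+\beta_BS_B=\Gamma(\rho,M).\tag{12}$$

*The two losses.* Let $H(t)=\sqrt{1+t^2}-1$. Choose an absolute constant $K\ge5(1+\sup|\omega'|\sup|S_X|)$, and set
$$f^A+f^B=-U(z_1)\chi-S_0+\sum_{X\in\{A,B\}}\Big[-\omega(y_X)S_X+KH(y_X-\beta_X)-\frac{y_X}{\sqrt m}\Big].$$
The first two terms go to A. In the bracket for $X$, the first term goes to $X$ and the other two go to the opposite party. This proves claim 1.

Now let $(x,y)$ have residual at most $\epsilon'\le1$, and consider the coordinate $y_X$.

- If $y_X\le0$, then $\omega'(y_X)=0$. The term $KH'(y_X-\beta_X)$ is nonpositive, and so is the combined contribution of $-y_X/\sqrt m$ and the regularizer. Hence $|KH'(y_X-\beta_X)|\le\epsilon'$.
- If $y_X>0$, the linear term cancels the regularizer. Hence $|KH'(y_X-\beta_X)|\le\epsilon'+|\omega'(y_X)S_X|$.

If $x\in\operatorname{supp}S_X$, then $\beta_X$ is locally constant, with value 0 or 1. The inequalities above give $|y_X-\beta_X|<1/3$, so $\omega(y_X)=\beta_X$. The $x$-gradient of the bracket is then exactly $-\nabla(\beta_XS_X)$.

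If $x\notin\operatorname{supp}S_X$, that gradient has norm at most $\epsilon'\|\nabla\beta_X\|$, while $\nabla(\beta_XS_X)=0$. Together with (12), this proves claim 2.

The function $\tilde F$ is coercive. At a minimizer, the preceding argument gives $\omega(y_X)S_X=\beta_XS_X$ for both parties, so $\inf\tilde F\ge\inf F_V$. At $\rho^\star V_1$, both $\beta_A$ and $\beta_B$ vanish, so $\tilde F(\rho^\star V_1,0)=F_V(\rho^\star V_1)$. Lemma 1 now gives claim 3. ∎

### C. Proof of Lemma 3

Let $D_p=(I_p,Y_p,Y_{p+1})$, with $I_1=1$. Pad the protocol with empty rounds up to round $P$.

For a party $X$ and $r\ge1$, let $\mu_r^X$ be the law of its input, given $D_1,\dots,D_r$, when only the lists $p\le r$ receive planted entries. All other entries are independent and uniform. Let $Z_r^X$ be the set of inputs on which $X$ sends its recorded messages in rounds $1,\dots,r$, given the opposite party's recorded messages in rounds $1,\dots,r-1$.

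Given all the $D_p$, the two true inputs are independent. The true probability of a transcript is therefore $\prod_X\mu_{P+1}^X(Z_P^X)$.

*An ideal experiment.* Keep the law of the $D_p$. In round $r$, each party $X$ draws a fresh input from $\mu_r^X$ conditioned on $Z_{r-1}^X$ and sends the corresponding message. If the conditioning event is null, it sends a fixed string. The resulting transcript uses only $D_1,\dots,D_R$. Since $R<P$, it is independent of $Y_{P+1}$.

For $1\le r\le P$, let $X$ be the owner of list $r+1$, and put
$$\tau_r=\frac{\mu_{r+1}^X(Z_r^X)}{\mu_r^X(Z_r^X)},$$
with $0/0=0$. If all $\tau_r$ are positive, the ratio of the true probability to the ideal probability telescopes to $\prod_r\tau_r$.

Let $\mathcal E_r$ be the event that the same party's earlier ratios $\tau_{r-2},\tau_{r-4},\dots$ are all at least $1/2$. The total variation distance between the two experiments is at most
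$$2\sum_{r=1}^P\mathbb E_{\rm ideal}\big[\mathbf 1_{\mathcal E_r}(1-\tau_r)_+\big].\tag{13}$$
To see this, use $1-\prod_r\tau_r\le\sum_r(1-\tau_r)_+$ when all ratios are at least $1/2$. Otherwise, the first ratio below $1/2$ alone contributes more than 1 to the integrand.

*Bounding one term.* In the ideal experiment, $Z_r^X$, $\mu_r^X$ and $\mathcal E_r$ are generated using only $D_1,\dots,D_{r-1}$ and fresh randomness, because $X$ does not own list $r$. Hence $D_{r+1}$ is uniform and independent of them.

By Bayes' rule, the conditional mean of $(1-\tau_r)_+$ is the average total variation distance from uniform of the $n$ entries of list $r+1$ under $\mu_r^X(\cdot\mid Z_r^X)$. Relative entropy with respect to a product measure is superadditive. Pinsker's inequality therefore bounds this average by
$$\sqrt{\frac{\ln(1/\mu_r^X(Z_r^X))}{2n}} .$$

The logarithm equals the total surprisal of the messages sent so far by $X$ in the ideal experiment, minus the logarithms of its earlier ratios. The expected surprisal is at most $Rb\ln2$. On $\mathcal E_r$, the ratios add at most $P\ln2$. By Jensen's inequality, each expectation in (13) is at most $\sqrt{(Rb+P)/n}$. ∎
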